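# How Much Memory Does Order-Optimal Learning Need in Piecewise Stationary Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed bandits with $L$ stationary segments over $T$ rounds, when the learner's entire memory is one of $S$ states. We show that order-optimal regret requires about $K^{3/2}\sqrt{T/L}$ states, once $T/L$ exceeds a polynomial in $K$. This is a factor $K$ above the count suggested by classical long-run arguments, and it holds even for stationary bandits. We match the bound up to logarithmic factors with a prior-free learner built from memoryless random restarts. It knows neither $L$ nor $T$, and its dynamic regret is $\tilde{\mathcal O}(K^2T/S+\sqrt{KLT})$. Hence, order-optimal learning takes $\frac32\log_2K+\frac12\log_2(T/L)$ bits, up to a doubly logarithmic term. For two arms, we show that the minimax regret is $\Theta(T/S+\sqrt{LT})$ for all $S$, $L$ and $T$.

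## 1 INTRODUCTION

In a Piecewise Stationary Multi-Armed Bandit (PS-MAB), a learner repeatedly chooses among $K$ arms whose mean rewards change at unknown times. With $L$ stationary segments and $T$ rounds, the minimax regret is $\sqrt{KLT}$ up to logarithmic factors. This rate is attained by *prior-free* algorithms, which are not told $L$ (Auer et al., 2019; Wei and Luo, 2021). These algorithms keep a clock and statistics for every arm. We ask how much memory is actually needed.

Earlier work on bandits with limited memory falls into two groups. The first measures memory exactly and studies *long-run* performance. It begins with Robbins (1956). Tsetlin (1961) analyzed a family of automata in randomly switching environments and found that the best depth depends on the switching rate. Cover and Hellman (1970) determined the best long-run performance of an $S$-state machine for two stationary arms with a known pair of distributions. Liu and Halpern (2020) proposed automata for many arms.

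The second group studies *finite-horizon* regret and measures memory more coarsely. Liau et al. (2018) show that a constant number of machine words suffices for stationary bandits. Chaudhuri and Kalyanakrishnan (2020) bound the number of stored arms. Xing et al. (2026) consider adversarial bandits with polylogarithmically many bits. A constant number of words permits any polynomial number of states. To our knowledge, the number of states needed for order-optimal regret has remained open, even for $L=1$.

Our approach comes from Gerogiannis et al. (2024), who do not consider memory limits. They compare the range of the test statistics in the MASTER algorithm with its thresholds, and conclude that its tests cannot fire at practical horizons. They also show that restarting according to a Bernoulli process can be order optimal when its rate is tuned to the rate of change.

We use both observations. Every finite-state learner implicitly carries a statistic with range $[0,1]$. Comparing this range with the sensitivity that low regret demands gives our lower bound. A Bernoulli restart needs no clock and so occupies no memory, which gives our upper bounds.

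Our contributions are as follows.

- We prove that order-optimal regret requires $\Omega(K^{3/2}\sqrt{T/L})$ states when $T/L$ is polynomially large in $K$.
- We give a prior-free $S$-state learner with regret $\tilde{\mathcal O}(K^2T/S+\sqrt{KLT})$, which matches the lower bound up to logarithmic factors.
- We remove all logarithms of the horizon when $L=1$ or $K=2$. For $K=2$, this determines the minimax regret up to constants at every memory size.

## 2 PRELIMINARIES

**Notation**: We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\tilde{\mathcal O}$ hides powers of $\log S$.

### 2.1 Problem Formulation And Definitions

**Definition 1.** A PS-MAB with $K\ge2$ arms and $L\le T$ segments has mean vectors $\mu_1,\dots,\mu_T\in[0,1]^K$. They are fixed in advance and change at most $L-1$ times. Pulling arm $a_t$ in round $t$ gives a fresh random reward $R_t\in[0,1]$ with mean $\mu_t(a_t)$. The *gap* of arm $a$ is $\max_b\mu_t(b)-\mu_t(a)$, and the dynamic regret is
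$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_b\mu_t(b)-\mu_t(a_t)\Big).$$

**Definition 2.** An *$S$-state learner* consists of an initial distribution on $[S]$, an action rule $\pi$ and a transition rule $P$. In round $t$ it draws $a_t\sim\pi(\cdot\mid s_t)$ and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t,R_t)$. The rules do not depend on $t$. A family of learners is *prior-free* if its members depend only on $K$ and $S$.

This is the time-invariant model of finite memory used by Cover and Hellman (1970). Fresh randomness is free, while any clock or arm index must be stored in the state. Our lower bound allows the rules to depend on $L$ and $T$.

### 2.2 Duels

Both of our learners keep a *leader* $i$ and compare it with a *challenger* $j$. Challengers are always drawn uniformly from the arms other than the leader.

A *comparison step* with handicap $\alpha\in(0,1/2]$ pulls $i$ or $j$ with equal probability and observes $R$. It sets $\xi=1$ with probability $R$ if $j$ was pulled, and with probability $1-R$ if $i$ was pulled. Otherwise it sets $\xi=-1$. Finally, it overwrites $\xi$ by $-1$ with probability $\alpha$. Thus,
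$$\mathbb E\xi=(1-\alpha)\big(\mu_t(j)-\mu_t(i)\big)-\alpha. \tag{1}$$
By Hoeffding's lemma,
$$\mathbb E e^{2\alpha\xi}\le1\qquad\text{whenever }\mu_t(j)\le\mu_t(i). \tag{2}$$

A *duel* adds successive values of $\xi$ to a counter, and the challenger *wins* if the counter reaches an upper barrier. This is a sequential test in the sense of Wald (1945). Leader–challenger schemes are also used by Liu and Halpern (2020) and by Assadi and Wang (2020).

## 3 THEORETICAL ANALYSIS

All proofs not given in this section are in Appendix B.

### 3.1 The Limits Of A Bounded Statistic

**Theorem 1.** *Suppose that an $S$-state learner has $\mathrm{Reg}(T)\le\varepsilon T$ on every Bernoulli PS-MAB with $K$ arms and $L$ segments.*

*(a) Then $S\ge1/(1600\,\varepsilon)$.*

*(b) If $\varepsilon T=A\sqrt{KLT}$ with $A\ge1$, and $T/L\ge C(AK)^{42}$, then*
$$S\ \ge\ \frac{cK^2}{\varepsilon}\ =\ \frac cA\,K^{3/2}\sqrt{T/L}.$$

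The proof turns the learner into a test of which of two arms is better. The statistic of this test is the probability of eventual acceptance given the current state. The next lemma expresses the constraint that its range imposes.

**Lemma 1.** *Let $(x_t)$ be a finite Markov chain that is almost surely absorbed in an accepting or a rejecting state. Let $V(x)$ be the probability of acceptance from $x$. For stopping times $\sigma_1\le\sigma_1'\le\sigma_2\le\sigma_2'\le\cdots$ and a continuous convex function $\phi$ on $[0,1]$,*
$$\mathbb E\sum_k\Big[\phi\big(V(x_{\sigma'_k})\big)-\phi\big(V(x_{\sigma_k})\big)\Big]\le\max\phi-\min\phi .$$

Low regret requires the acceptance probability to have slope of order $1/\varepsilon$ in the mean of an arm. By Lemma 1, one state contributes at most a constant to this slope, however often it is visited. With too few states, the required slope is therefore out of reach at every horizon. This gives part (a), which is a finite-horizon counterpart of the likelihood-ratio bound of Hellman and Cover (1970).

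Part (b) says that different pairs of arms cannot share these states. Sharing could conceivably work: the learner might measure one arm, forget its index, and search for the other. Searching costs regret, so each such measurement would have to be very informative. We rule this out using a random spanning forest of the state graph. Spanning trees were used for finite-memory lower bounds by Leighton and Rivest (1986), for estimating the bias of one coin.

**Remark 1.** Part (b) has no long-run analogue. Call a pull a failure with probability $(2-R)/3$. Following Robbins (1956), move to the next arm after $D$ consecutive failures. This uses $KD$ states.

An arm with failure probability $q\in[1/3,2/3]$ is held for between $q^{-D}$ and $3q^{-D}$ rounds on average. An arm with gap $g$ therefore has long-run share at most $3e^{-Dg/2}$. Splitting the gaps at $2\log(3K)/D$ bounds the long-run regret per round by $4\log(3K)/D$. So $\mathcal O(K\log K/\varepsilon)$ states suffice when time is unlimited. The second factor of $K$ is the cost of learning quickly.

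### 3.2 Random Restarts Of A Single Duel

Our first learner pulls its leader until a Bernoulli process starts a duel. As in the random restarting algorithm of Gerogiannis et al. (2024), the restart rate balances the cost of restarts against the delay after a change. Rare random exits from a confident state also appear in Hellman and Cover (1970). The learner is Algorithm 1 in Appendix A.

**Theorem 2.** *Let $D\ge2\log K$ be an integer, and suppose that $L=1$ or $K=2$. Algorithm 1 has at most $K^2D$ states and satisfies*
$$\mathrm{Reg}(T)\le\frac{(1+8\log K)\,T}{D}+5KDL.$$
*In these cases, for every $S$, some $S$-state learner has regret at most*
$$C\Big(\frac{K^2T\log K}{S}+\sqrt{KLT\log K}\Big).$$

**Corollary 1.** *For two arms and all $S\ge1$ and $L\le T$, the minimax regret of $S$-state learners is $\Theta(T/S+\sqrt{LT})$.*

### 3.3 Nested Random Restarts

With three or more arms, changes create a new difficulty. A duel between nearly equal arms can last about $D^2$ rounds, and a third arm may become much better in the meantime. Long duels must therefore be interrupted by short ones. Multi-scale random interruptions are used by Auer et al. (2019) and Wei and Luo (2021). Storing an interrupted duel exactly, however, multiplies the number of states.

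We avoid this in two ways. First, the counter of an interrupted duel is randomly rounded to a coarse grid, and the states that this frees hold the interrupting duel. Second, short duels arrive in *bursts*, so that one rounding serves many challengers. Bursts keep the rounding noise small while the number of states stays quadratic in $K$. The learner is Algorithm 2 in Appendix A.

**Theorem 3.** *For all $K\ge2$ and $S\ge3$ there is a prior-free $S$-state learner such that, for all $T$ and $L$,*
$$\mathrm{Reg}(T)\le C\Big(\frac{K^2T\log S}{S}+(\log S)^2\sqrt{KLT}\Big).$$

**Remark 2.** Suppose that the intervals between changes are i.i.d. geometric with parameter $\eta$, as in Tsetlin (1961) and Gerogiannis et al. (2024). Conditioning on the environment and applying Jensen's inequality gives long-run regret $\tilde{\mathcal O}(K^2/S+\sqrt{K\eta})$ per round. One machine attains this for every $\eta$.

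### 3.4 The Memory Needed For Order-Optimal Regret

Let $S_A$ be the least number of states with which regret at most $A\sqrt{KLT}$ can be guaranteed.

**Corollary 2.** *If $T/L\ge C(AK)^{42}$ and $A\ge C\log^2(T/L)$, then*
$$\log_2S_A=\tfrac32\log_2K+\tfrac12\log_2(T/L)-\log_2A+\mathcal O\big(\log\log(T/L)\big),$$
*and the upper bound is attained by a prior-free learner. If $L=1$ or $K=2$, the condition on $A$ can be weakened to $A\ge C\sqrt{\log K}$. The error term is then $\mathcal O(\log\log(4K))$, using Algorithm 1.*

## 4 SUMMARY AND OUTLOOK

We determined the memory needed for order-optimal regret in PS-MABs, up to a doubly logarithmic number of bits, when the segments are long compared with the number of arms. A typical pair of arms needs a counter of its own. Once these counters are available, ignorance of the changes costs at most logarithmic factors.

The results have two limitations. Theorem 1(b) needs a large power of $K$, which we have not optimized, and the case of short segments with many arms remains open. The constants of Algorithm 2 are also far too large for practical horizons, so the concern of Gerogiannis et al. (2024) about MASTER applies to it too. Algorithm 1 has small constants, and a prior-free learner of similar simplicity would be valuable.

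## A ALGORITHMIC IMPLEMENTATIONS

### A.1 The Single Duel Algorithm

**Algorithm 1.** *Input*: $D$. Set $\alpha=(\log K)/D$. Start idle, with any leader.

1. If idle, pull the leader. With probability $1/D$, draw a challenger and start a duel with counter $z=1$.
2. If in a duel, perform a comparison step and add $\xi$ to $z$. If $z=0$, become idle. If $z=D$, make the challenger the leader and become idle.

Each round executes one of the two lines. There are $K+K(K-1)(D-1)\le K^2D$ states.

### A.2 The Nested Random Restarts Algorithm

Set $\Lambda=\lceil400\log S\rceil$ and $B=10^7\Lambda^3$. Let $G$ be the power of two in $[6K\Lambda^2,12K\Lambda^2)$. Let $n_{\max}$ be the largest power of two not exceeding $S/(26K^2\Lambda)$. If this ratio is below one, Theorem 3 is trivial.

The learner stores a leader, a *level* $n\in\{1,2,4,\dots,n_{\max}\}$ and a stack of records $(h,j,z)$. Here $h\in\{1,2,4,\dots,n\}$ is a *scale*, $j$ is a challenger, and $z$ is an integer with $|z|\le\Lambda h$. At level $n$, define
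$$k_h=\min\{K,n/h\},\qquad M_h=80\Lambda h^2,\qquad \lambda_h=\frac1{Bnhk_h}.$$

**Algorithm 2.** Start with any leader, $n=1$ and an empty stack. In each round:

1. If the stack is empty, pull the leader and go to line 5. Otherwise, let $(h,j,z)$ be the top record.
2. If $|z|<\Lambda h$, perform a comparison step with handicap $1/(2h)$ and add $\xi$ to $z$. Otherwise, pull the leader.
3. (*Win.*) If $z=\Lambda h$, make $j$ the leader, set $n=1$, clear the stack and end the round.
4. End the duel if $z=-\Lambda h$, and otherwise with probability $1/M_h$. If it ends, pop its record with probability $1/k_h$, and otherwise replace the record by $(h,j',0)$ with a fresh challenger $j'$.
5. Draw at most one of the following events.
   - (*Promotion.*) If $n<n_{\max}$, then with probability $1/(BKn^2)$, double $n$ and clear the stack.
   - (*Call of scale $h$*, for each $h\le n$.) With probability $\lambda_h$, pop all records of scale below $Gh$. If a record remains, round the top counter to a multiple of $Gh$. Then push $(h,j',0)$ with a fresh challenger $j'$.

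A *burst* is the sequence of duels started by one call.

To *round* a counter $z$ of scale $h$ to spacing $s\le h$, move it to one of the two adjacent multiples of $s$, with the probabilities that preserve $\mathbb Ee^{z/h}$. Multiples of $s$ stay fixed. Since $s$ divides $\Lambda h$, the counter stays in its range. By Jensen's inequality and Hoeffding's lemma, the change $\zeta$ in the counter satisfies
$$|\zeta|\le s,\qquad -s^2/h\le\mathbb E\zeta\le0. \tag{3}$$

## B THEORETICAL PROOFS

### B.1 Theory Preliminaries

Consider a finite Markov chain with kernel $P$ that almost surely leaves a set $W$. A *forest* assigns a successor to every $x\in W$ so that following successors always leads out of $W$. The first state reached outside $W$ from $x$ is its *root*, $\rho(x)$. Give each forest probability proportional to $\prod_{x\in W}P(x,\mathrm{succ}(x))$.

**Fact 1** (Wilson, 1996). *This forest can be sampled as follows. Take the states of $W$ in any order. From each one, run the chain until it leaves $W$ or meets the part already built. Erase the loops of this path in chronological order, and add it to the forest.*

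In particular, $\rho(x)$ has the law of the exit state from $x$. Moreover, $(\rho(x),\rho(x'))$ can be coupled with two independent runs from $x$ and $x'$, so that the roots equal their exit states unless the runs share a state of $W$.

**Proof of Lemma 1.** The process $V(x_t)$ is a martingale, so $\phi(V(x_t))$ is a bounded submartingale. By optional stopping, its expected increments outside the intervals $[\sigma_k,\sigma_k']$ are nonnegative. Its total increment is at most $\max\phi-\min\phi$. ∎

### B.2 Proof Of Theorem 1

We may assume that $\varepsilon\le1/1200$. Otherwise (a) is trivial, and the hypothesis of (b) fails for large $C$. Set
$$\tau=\lfloor T/L\rfloor,\qquad\Delta=100\varepsilon,\qquad N=1+60\varepsilon\tau,\qquad\gamma=\min\{1,5/\tau\}.$$

**Step 1: The learner defines a test.** Draw a uniform ordered pair of distinct arms $(i,j)$, a uniform $m\in[1/3,2/3]$ and a uniform sign. Give arm $j$ mean $m$ and arm $i$ mean $m\pm\Delta$. All other arms are *null* and have mean zero.

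Use an independent draw in each of $L$ segments of length at least $\tau$. The memory state at the start of a segment is independent of that segment's draw. Start the learner from the average of these $L$ state distributions. Its regret over $\tau$ rounds, averaged over one draw, is at most $\varepsilon T/L\le2\varepsilon\tau$. Hence, on average, it makes at most $2\varepsilon\tau/\Delta$ suboptimal pulls and at most $6\varepsilon\tau$ null pulls.

Define an absorbing chain on pairs $x=(s,b)$, where $s$ is the memory state and $b$ is the selected arm.

- With probability $\gamma$ the chain stops. It accepts if $b=i$ and rejects otherwise.
- Failing that, if $b$ is null, it rejects with probability $1/N$.
- Otherwise it pulls $b$, updates the memory and selects the next arm.

Call the verdict correct if the chain accepts exactly when $i$ is best. An error requires no $\gamma$-stop in the first $\tau$ rounds, a $\gamma$-stop at a suboptimal arm in these rounds, or a null rejection in these rounds. The average error probability is therefore at most
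$$e^{-5}+\frac{10\varepsilon}{\Delta}+\frac{6\varepsilon\tau}{N}\le\frac14 .$$
Let $f(p)=f_{i,j,m}(p)$ be the acceptance probability when arm $i$ has mean $p$. We obtain
$$\mathbb E_{i,j,m}\int_{m-\Delta}^{m+\Delta}f'(p)\,dp\ge\frac12. \tag{4}$$

**Step 2: Each state contributes a bounded slope.** Fix $i,j,m$ and $p\in[1/4,3/4]$. Let $W=[S]\times\{i\}$, let $V$ be as in Lemma 1, and let $v(x)$ be the expected number of visits to $x$.

Only the transitions from $W$ depend on $p$. They have the form $P=pP^1+(1-p)P^0$, where both $P^0$ and $P^1$ include the stopping rule. Differentiating $V=PV$ gives
$$f'(p)=\sum_{x\in W}v(x)\delta(x),\qquad\delta(x)=\sum_y(P^1-P^0)(x,y)\big(V(y)-V(x)\big).$$
Since $|P^1-P^0|\le4P$ entrywise, we have $|\delta(x)|\le4\,\mathbb E_x|V(x_1)-V(x)|$. Apply Lemma 1 to the steps taken from $x$, with $\phi(u)=|u-V(x)|$. This gives
$$v(x)|\delta(x)|\le4. \tag{5}$$
Thus $f'(p)\le4S$, and (4) yields $8\Delta S\ge1/2$. This proves (a).

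**Step 3: Committed states.** Call $x\in W$ *committed to $j$* if, with probability greater than $1/2$, the first state outside $W$ reached from $x$ selects arm $j$. The exit law depends only on $i$ and $p$. Hence, for fixed $i$ and $p$, a state is committed to at most one arm.

Call $(s,i)$ *major* if $i$ is one of the two most likely arms under $\pi(\cdot\mid s)$, with ties broken in a fixed way. Let $S_{ij}(p)$ be the number of major states of $W$ committed to $j$. Then
$$\sum_{i\ne j}S_{ij}(p)\le2S. \tag{6}$$

Every visit to a null arm stops the chain with probability at least $1/N$, so there are at most $N$ such visits in expectation. If $(s,i)$ is not major, some null arm $b$ has $\pi(b\mid s)\ge\pi(i\mid s)$, and hence $v(s,b)\ge v(s,i)$. The non-major states of $W$ thus receive at most $N$ visits in expectation. By Cauchy–Schwarz and Lemma 1 with $\phi(u)=u^2$, their total contribution to $\sum_x v(x)|\delta(x)|$ is at most $4\sqrt N$.

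Consider each maximal stay of the chain in $W$. If it visits a state not committed to $j$, call the part from the first such visit until the exit a *block*. Let $\nu_x$ be the expected number of blocks that start at $x$. With probability at least $1/2$, a block ends at a null arm or in absorption. Hence
$$\sum_x\nu_x\le2(N+1)\le4N.$$
All visits to $W$ outside blocks are to states committed to $j$. By (5),
$$f'(p)\le4S_{ij}(p)+4\sqrt N+I,\qquad I=\sum_x\nu_x\,\mathbb E_x\sum_{t<\mathrm{exit}}\delta(x_t). \tag{7}$$

**Step 4: Blocks and forests.** Draw the random forest on $W$. Independently label each edge $(x,y)$ with $1$ with probability $pP^1(x,y)/P(x,y)$, and with $0$ otherwise. Let $X\in[0,S]$ be the number of edges labelled $1$, and put $\theta=\log\frac p{1-p}$.

The probability of a labelled forest is proportional to $e^{\theta X}$ times a weight that depends on none of $p,j,m$. Let $\Phi_i(\theta)$ be the log-partition function of this exponential family. It is convex, and $0\le\Phi_i'\le S$. Define
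$$Y=\sum_x\nu_xY_x,\qquad Y_x=V(\rho(x))-V(x).$$

Hold $\nu$ and the function $V$ fixed, and differentiate the expected exit value from $x$ with respect to the mean of arm $i$. As in Step 2, the derivative at $p$ is $\mathbb E_x\sum_{t<\mathrm{exit}}\delta(x_t)$. By Fact 1, the expected exit value is also $\mathbb EV(\rho(x))$. Therefore,
$$I=\frac{\mathrm{Cov}(X,Y)}{p(1-p)}.$$

Put $\beta=S^{-1/2}$ and $\psi_i(\theta)=\beta\big(\Phi_i'(\theta+\beta)-\Phi_i'(\theta-\beta)\big)$. Convexity gives
$$\log\mathbb Ee^{\pm\beta(X-\mathbb EX)}\le\psi_i(\theta),\qquad\int_{\mathbb R}\psi_i(\theta)\,d\theta\le2\beta^2S=2. \tag{8}$$
By Chernoff's bound, $|X-\mathbb EX|$ exceeds $\sqrt S\,(\psi_i(\theta)+\log(SN))$ with probability at most $2/(SN)$. Since $|X-\mathbb EX|\le S$ and $|Y|\le4N$,
$$\mathrm{Cov}(X,Y)\le\sqrt S\,\big(\psi_i(\theta)+\log(SN)\big)\,\mathbb E|Y|+8. \tag{9}$$

**Step 5: Cancellation among blocks.** We claim that
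$$\mathbb E|Y|\le18N^{3/7}. \tag{10}$$
Cauchy–Schwarz alone would give $2\sqrt N$, which is not enough. The gain comes from the fact that blocks at different values of $V$ rarely meet.

Each $Y_x$ has mean zero. Applying Lemma 1 to the blocks, with $\phi(u)=u^2$ and with $\phi(u)=|u-y|$, gives
$$\sum_x\nu_x\mathbb EY_x^2\le1,\qquad\sum_x\nu_x\Big(\mathbb E|V(\rho(x))-y|-|V(x)-y|\Big)\le1 \tag{11}$$
for every real $y$. All summands are nonnegative.

Let $d=N^{-4/7}$ and $U=\{x:\mathbb E|Y_x|>d\}$. States outside $U$ contribute at most $4Nd$ to $\mathbb E|Y|$. The first inequality in (11) gives $\sum_{x\in U}\nu_x\le d^{-2}$.

If $x\in U$ and $|V(x)-y|\le d/4$, the bracket in the second inequality is at least $d/2$. Covering an interval $J$ by intervals of length $d/2$, we obtain
$$\sum_{x\in U:\,V(x)\in J}\nu_x\le\frac2d\Big(1+\frac{2|J|}d\Big). \tag{12}$$

Let $\omega_x$ be the largest value of $|V(x_t)-V(x)|$ in a run from $x$ until it leaves $W$. Doob's inequality gives $\mathbb E\omega_x^2\le4\mathbb EY_x^2$. By Cauchy–Schwarz,
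$$\sum_{x\in U}\nu_x\mathbb E\omega_x\le2/d.$$

Let $\bar Y_x$ be $Y_x$ clipped to $[-r,r]$, where $r=d^{3/4}$. By (11), $\sum_x\nu_x\mathbb E|Y_x-\bar Y_x|\le1/r$. Runs from $x$ and $x'$ can meet only if $|V(x)-V(x')|\le2\max\{\omega_x,\omega_{x'}\}$. The coupling after Fact 1 therefore gives
$$\mathrm{Cov}(\bar Y_x,\bar Y_{x'})\le2r^2\Big[\Pr\big\{2\omega_x\ge|V(x)-V(x')|\big\}+\Pr\big\{2\omega_{x'}\ge|V(x)-V(x')|\big\}\Big].$$
Sum this over $x,x'\in U$ with weights $\nu_x\nu_{x'}$, and apply (12) with $|J|=4\omega_x$:
$$\mathrm{Var}\Big(\sum_{x\in U}\nu_x\bar Y_x\Big)\le4r^2\sum_{x\in U}\nu_x\,\frac2d\Big(1+\frac{8\,\mathbb E\omega_x}d\Big)\le\frac{136\,r^2}{d^3}.$$
The mean of this clipped sum is at most $1/r$ in absolute value. Hence
$$\mathbb E|Y|\le4Nd+\frac2r+\frac{12r}{d^{3/2}}=18N^{3/7},$$
which proves (10).

**Step 6: Summing over pairs.** Equations (7), (9) and (10) bound $f'(p)$ by a nonnegative function $F_{ij}(p)$ that does not depend on $m$. By Fubini's theorem, the left side of (4) is at most $6\Delta\,\mathbb E_{i,j}\int_{1/4}^{3/4}F_{ij}(p)\,dp$. Using (6) and (8),
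$$\frac12\le C\varepsilon\Big(\frac S{K^2}+\sqrt N+N^{3/7}\sqrt S\,\log(2SN)\Big). \tag{13}$$

Write $\ell=T/L$, so that $\varepsilon=A\sqrt{K/\ell}$ and $N\le61\varepsilon\ell$. We may assume that $S\le K^2/\varepsilon$, since otherwise we are done. Then $\log(2SN)\le C\log\ell$, and
$$\varepsilon\sqrt N\le C(A^2K)^{3/4}\ell^{-1/4},\qquad\varepsilon N^{3/7}\sqrt S\le CA^{13/14}K^{41/28}\ell^{-1/28}.$$
Since $AK\le\ell^{1/42}$, both quantities are at most $C\ell^{-1/1176}$. If the constant in the hypothesis is large enough, the last two terms of (13) contribute at most $1/4$. It follows that $S\ge cK^2/\varepsilon$. ∎

### B.3 Proof Of Theorem 2

Let $g_t$ be the gap of the leader. Given the state, the expected regret in round $t$ is
$$g_t+\tfrac12\big(\mu_t(i)-\mu_t(j)\big)\,\mathbf 1\{\text{round $t$ is a comparison step}\}. \tag{14}$$
A counter never falls more than one unit below its initial value. By (1) and $\alpha\le1/2$, the second term therefore sums to at most one per duel in expectation. The expected number of duels is at most $T/D$.

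We next record some facts about a $\pm1$ walk with drift $b$, absorbed at $0$ and $D$. Let $q(z)$ be its probability of reaching $D$ from $z$, and let $e(z)$ be its expected duration.

If $b\le0$, the function $z(2D-z)$ decreases by at least one per step in expectation. Hence $e(1)\le2D$ and $e(z)\le D^2$. By symmetry, $e(z)\le D^2$ for every $b$.

If $b>0$, put $u=(1-b)/(1+b)$. Then $q(1)=1/\sum_{k<D}u^k$, and so
$$b\le1-u\le q(1)\le1-u+1/D.$$
Wald's identity gives $b\,e(z)\le D$ and $e(1)=(Dq(1)-1)/b\le2D$.

Now fix a segment and a best arm $*$ in it. Let $g(i)$ be the gap of arm $i$. Define a potential on idle and duel states by
$$\Psi(i)=3KD\,\mathbf 1\{i\ne*\},\qquad\Psi(i,j,z)=g(i)e(z)+q(z)\Psi(j)+(1-q(z))\Psi(i),$$
where $e$ and $q$ use the drift (1). We bound $g_t$ plus the expected change of $\Psi$ in one round.

- During a duel, this sum is zero.
- Suppose the learner is idle with leader $i\ne*$. The challenger $*$ has drift at least $g(i)-2\alpha$. The sum is therefore at most $g(i)+2g(i)-3(g(i)-2\alpha)=6\alpha$.
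- Suppose the learner is idle with leader $*$. By (2), every challenger has $q(1)\le(e^{2\alpha}-1)/(e^{2\alpha D}-1)\le4\alpha/(K^2-1)$. The sum is at most $12K\alpha/(K^2-1)\le8\alpha$.

Thus, over a segment of length $\ell$, the expectation of $\sum_tg_t$ is at most $8\alpha\ell$ plus the initial potential.

If $L=1$, the learner starts idle, with potential at most $3KD$. If $K=2$, a leader with positive gap can only be duelling the best arm. In that case $g(i)e(z)\le(b+2\alpha)e(z)\le D+2\alpha D^2$. The potential of every state is then at most $10D=5KD$. Summing over segments proves the first claim.

For the second claim, take $D=\lfloor\min\{S/K^2,\sqrt{T\log K/(KL)}\}\rfloor$. If $D<2\log K$, the claimed bound already exceeds $T$ for large $C$. ∎

### B.4 Proof Of Theorem 3

There are at most $\Lambda$ scales. We first count the states.

**Lemma 2.** *Algorithm 2 has at most $S$ states.*

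**Proof.** If a record of scale $h'$ lies directly above one of scale $h$, then $Gh'\le h$, and the lower counter is a multiple of $Gh'$. Let $F(h)$ be the number of stacks whose bottom record has scale $h$. Then
$$F(h)\le3K\Lambda h\Big(1+\sum_{h':\,Gh'\le h}\frac{F(h')}{Gh'}\Big).$$
Since $G\ge6K\Lambda^2$, induction gives $F(h)\le6K\Lambda h$. At level $n$ there are thus at most $13K\Lambda n$ stacks. Summing over leaders and levels gives at most $26K^2\Lambda n_{\max}\le S$ states. ∎

The next lemma shows that a poor leader is replaced at a rate proportional to its regret, whatever the stack contains.

**Lemma 3.** *Suppose that, at the start of a round, the level is $n$ and the leader has gap $g\ge4/n$. Let $h$ be the least power of two with $h\ge2/g$, and let $w=100k_hM_h$. If the means stay constant for $w$ rounds, then, conditionally on the past, a win occurs within these rounds with probability at least $gw/(320BKn)$.*

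**Proof.** Write $k=k_h$. We have $h<4/g\le n$, $w\le8000\Lambda nh$ and $\lambda_hw\le1$.

Sample the events of line 5 in advance, using the probabilities of level $n$. They are valid until the first win or promotion. For each burst, also sample its geometric number of duels, its challengers and the geometric time limit of each duel. These variables are independent.

A promotion is no more likely than a call of scale $h$. With probability at least
$$\tfrac12\big(1-(1-\lambda_h)^{w/2}\big)\ge\lambda_hw/8,$$
such a call is therefore scheduled in the first $w/2$ rounds, before any promotion. Unless a win has already occurred, the first such call starts a burst.

With probability at least
$$(1-1/k)^{k-1}\big(1-(1-1/K)^k\big)\ge k/(5K),$$
this burst is scheduled to have at least $k$ duels, and one of its first $k$ challengers is a fixed best arm. Condition on this event, and call the first such duel the *target*. By (1), its drift is at least $g-1/h\ge1/h$.

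Consider the $w/2$ rounds after the call, and the following bad events.

1. The time limits of the burst's first $k$ duels sum to more than $20kM_h$. This has probability at most $1/20$.
2. The target's time limit is below $4\Lambda h^2$. This has probability at most $1/20$.
3. The time limits of all duels in bursts called during these rounds sum to more than $w/4$. Since $\sum_{h'}\lambda_{h'}k_{h'}M_{h'}\le160\Lambda/B$, this has probability at most $320\Lambda/B$.
4. There is a promotion, or a call of a scale $h'$ with $Gh'>h$. We have $\lambda_{h'}\le1/(BKnh')+1/(Bn^2)$, so the probability per round is at most $26\Lambda^2/(Bnh)$. The total probability is below $1/20$.
5. The sum $Q$ of $(Gh')^2$ over all calls with $Gh'\le h$ exceeds $h^2$. These scales have $k_{h'}=K$, so
$$\mathbb EQ\le\frac w2\cdot\frac{24\Lambda^2h}{Bn}\le\frac{h^2}{20}.$$
This event has probability at most $1/20$.
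6. The martingale part of the target's counter reaches absolute value $\Lambda h/2$ by its $2\Lambda h^2$-th comparison step. By (3), its variance is at most $2\Lambda h^2+\mathbb EQ\le3\Lambda h^2$. The maximal inequality bounds the probability by $12/\Lambda\le1/20$.

With probability at least $1/2$, none of these events occurs. Suppose so, and suppose that no other duel wins first. The burst then stays on the stack, and it is interrupted for at most $w/4$ rounds. Its first $k$ duels need at most $20kM_h\le w/4$ rounds of their own.

By (3), rounding lowers the drift part of the target's counter by at most $Q/h\le h$. After $u\le2\Lambda h^2$ comparison steps, the counter is therefore at least $u/h-h-\Lambda h/2$. It cannot reach $-\Lambda h$, and it reaches $\Lambda h$ before its time limit. Thus the target wins.

The probability of a win is at least
$$\frac{\lambda_hw}8\cdot\frac k{5K}\cdot\frac12=\frac w{80BKnh}\ge\frac{gw}{320BKn}.\qquad∎$$

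**Lemma 4.** *The total number $H$ of wins satisfies $\mathbb EH\le3\log_2K\,(L+2Te^{-\Lambda})$.*

**Proof.** Fix a segment. The stack is cleared at every win, so at most one win in the segment comes from a duel started before it. Call any other win *true* if the challenger is strictly better than the leader, and *false* otherwise.

If the challenger is not better, then $e^{z/h}$ is a supermartingale within the segment, by (2) and the rounding rule. A duel thus produces a false win with probability at most $e^{-\Lambda}$. At most two duels start in each round.

Consider a duel that starts in the segment, and condition on the past before its challenger is drawn. While it lasts, its interruptions and time limit do not depend on its challenger or counter. Comparison steps and roundings admit monotone couplings. Its probability of winning within the segment is therefore nondecreasing in the challenger's mean.

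Let $r(i)$ be one plus the number of arms strictly better than $i$, and suppose that $r(i)=m+1>1$. A win by the $l$-th best arm, for $l\le m$, lowers $\log r$ by at least $\log((m+1)/l)$. By the AM–GM inequality, the average of this quantity over $l\in[m]$ is at least $\log2$. Both this quantity and the probability of winning are nonincreasing in $l$.

Chebyshev's sum inequality now shows that the expected total decrease of $\log r$ at true wins is at least $\log2$ times their expected number. Initially $\log r\le\log K$, and every other win raises it by at most $\log K$.

If the segment has $F$ false wins in expectation, its expected number of wins is thus at most
$$(2+F)\log_2K+1+F\le3(1+F)\log_2K.$$
Summing over segments proves the lemma. ∎

**Proof of Theorem 3.** Let $n_t$ be the level in round $t$. We need two bounds on the levels.

First, a stay at level $n<n_{\max}$ lasts at most $BKn^2$ rounds in expectation, and each level is entered at most $H+1$ times. For any $y>0$, separating the levels below $y$ gives
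$$\mathbb E\sum_t\frac1{n_t}\le\frac T{n_{\max}}+\frac Ty+2BKy\,(\mathbb EH+1).$$
Optimizing over $y$,
$$\mathbb E\sum_t\frac1{n_t}\le\frac T{n_{\max}}+3\sqrt{BKT(\mathbb EH+1)}. \tag{15}$$

Second, promotions raise $n^2$ by at most $3/(BK)$ per round in expectation. A win at level $n\ge2$ lowers $n^2$ by at least $3n^2/4$. By Cauchy–Schwarz,
$$\mathbb E\sum_{\text{wins at levels }n\ge2}n\le\sqrt{\frac{4T\,\mathbb EH}{BK}}. \tag{16}$$

We now bound the two terms of (14). A counter of scale $h$ stays at or above $-\Lambda h$, and roundings have nonpositive mean. By (1), the second term sums to at most $\Lambda h$ per duel in expectation. A burst has at most $k_h$ duels in expectation. Charging each burst to the round of its call, the expected charge in round $t$ is at most
$$\sum_h\lambda_hk_h\Lambda h\le\frac{\Lambda^2}{Bn_t}\le\frac1{n_t}.$$

To bound $\sum_tg_t$, scan the rounds in order. At a round $t$ that has not yet been covered, there are three cases.

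- If $g_t<4/n_t$, charge $4/n_t$ to this round.
- Otherwise, define $w$ as in Lemma 3, so that $w\le CK\Lambda/g_t^2$. If only $u<w$ rounds remain in the segment, including round $t$, then $g_t\le\sqrt{CK\Lambda/u}$. All such rounds together cost at most $C\sqrt{K\Lambda LT}$.
- In the remaining case, cover a window that ends after $w$ rounds or at the first win. It costs at most $g_tw$. By Lemma 3, this is at most $320BKn_t$ times the conditional probability that the window contains a win. The level at that win is at least $n_t\ge4$.

The windows are disjoint, so (16) bounds their expected total cost by $640\sqrt{BKT\,\mathbb EH}$. Combining these estimates with (15),
$$\mathrm{Reg}(T)\le C\Big(\frac T{n_{\max}}+\sqrt{K\Lambda LT}+\sqrt{BKT(\mathbb EH+1)}\Big).$$
Finally, $n_{\max}\ge S/(52K^2\Lambda)$, $B\le C\log^3S$, $K\le S$ and $e^{-\Lambda}\le S^{-400}$. Substituting Lemma 4 proves the theorem. ∎

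### B.5 Proofs Of Corollaries 1 And 2

For Corollary 1, the upper bound is Theorem 2, and the lower bound $cT/S$ is Theorem 1(a). There is also a distribution over stationary two-armed Bernoulli bandits on which every algorithm has expected regret at least $c\sqrt\tau$ in $\tau$ rounds (Auer et al., 2002, proof of Theorem 5.1). Drawing from it independently in $L$ segments of length at least $\lfloor T/L\rfloor$ gives the lower bound $c\sqrt{LT}$.

For Corollary 2, put $\varepsilon=A\sqrt{KL/T}$. Theorem 1(b) gives $S_A\ge cK^2/\varepsilon$.

For the upper bound, take $S=\lceil C'K^2\log(T/L)/\varepsilon\rceil$ with $C'$ large, so that $\log S=\mathcal O(\log(T/L))$. The first term of Theorem 3 is then at most $\varepsilon T/2$. So is the second, by the assumption on $A$.

If $L=1$ or $K=2$, use Theorem 2 with $S=\lceil C'K^2\log K/\varepsilon\rceil$ instead. Taking logarithms completes the proof. ∎
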